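# Deep Random Residual Networks and Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Taki predicted that finite-precision arithmetic limits the depth $L$ of a residual network (ResNet) of width $n$ initialized with weight variance $c/(nL)$, and turned to normalization as a remedy. We determine this limit, over all number formats, for Gaussian ResNets at initialization that are evaluated block by block. Each block may compute exactly with its own weights, but passes on only $b=\theta\log_4L$ bits per unit. For blocks with two weight layers, with first the width and then the depth tending to infinity, we find the exact fraction of the output that can be recovered. Without normalization, and for positively homogeneous activations, it is given by the kernel equation of the network with the branch kernel multiplied by $\min(\theta,1)$. The largest depth is therefore $4^{(1+o(1))b}$. RMS normalization does not remove the limit. For every Lipschitz activation the threshold is then $\theta=\max(1,\chi-1)$, where $\chi$ is the exponent of gradient growth, and below it nothing can be recovered if the activation is odd. We also prove error lower bounds at finite width, and for wide batch-normalized networks on Gaussian batches.

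## 1 Introduction

Shortcut connections [1] allow very deep networks, provided that each residual branch is small compared with the signal to which it is added. Taki [2] obtained this from the weight variance $c/(nL)$, a scaling whose large-depth limit is now well understood [3][4].

Taki also asked what finally limits the depth, and named two obstructions. The first is numerical: the small contributions required by this initialization get lost in floating-point arithmetic. To avoid it he considered batch normalization [5], and met the second: the variance of the gradient at block $\ell$ grows like $L/\ell$. The second obstruction has been studied extensively [6][7][8].

The first is easy to see in a given format, since $L$ roundings to $b$ bits produce a squared error of about $L4^{-b}$. This does not show that the limit is real. An implementation could use compensated summation, vector quantization, or a state that does not represent the activations at all.

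In this paper we optimize over all such implementations. The weights are Gaussian, each block sees only its own weights, and $b=\theta\log_4L$ bits per unit pass from one block to the next. Our main results concern blocks with two weight layers, in the limit $n\to\infty$ followed by $L\to\infty$. For $\theta\le1$, the best recoverable fraction $\rho$ of the signal obeys
$$
\frac{d\rho}{dt}=\theta\,\kappa(\rho)-\rho,\qquad \rho(0)=1. \tag{1}
$$
Here $\kappa$ is the correlation function of the activation and $t$ is the logarithm of the signal variance. For a positively homogeneous activation and Taki's initialization, the equation runs until $t=c$ (Theorem 1). With RMS normalization [9] it runs to its fixed point, and full recovery has the threshold
$$
b\sim\tfrac12\max(1,\chi-1)\log_2L,\qquad \chi=\kappa'(1) \tag{2}
$$
(Theorem 2). Taki's law $L/\ell$ is the case $\chi=1$ of $(L/\ell)^\chi$. The two entries of the maximum are thus his two obstructions, and in this model no third one affects the leading number of bits.

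Earlier work on depth and precision studies particular quantizers: signal propagation with quantized activations [10], quantized execution of residual computations [11], and measurements on trained networks [12]. The closest results that hold for arbitrary encodings concern sums of independent inputs. Yang, Grover and Kar [13], following Cuff, Su and El Gamal [14], showed that distortion accumulates when Gaussian vectors are summed along a line. Their bound is tight as the distortion tends to zero at fixed $L$, but becomes vacuous at fixed relative distortion as $L\to\infty$. Braverman, Garg and Woodruff [15] proved that approximately summing a stream of $L$ random signs needs $\Omega(\log L)$ bits; see also [16]. Lemma 1 below uses ideas from both works and supplies the sharp constant that we need. The main further difficulty in a ResNet is that each summand depends nonlinearly on the state that is being lost. Lemma 2 deals with this feedback.

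## 2 Precision Limit for Residual Networks

### 2.1 Forward propagation

For vectors in $\mathbb R^n$ write $\langle z,z'\rangle=\frac1n\sum_iz_iz_i'$, $|z|^2=\langle z,z\rangle$ and $\hat z=z/|z|$, with $\hat 0$ a fixed unit vector. The usual Euclidean or Frobenius norm is $\|\cdot\|$. The letters $G,G'$ denote independent standard Gaussian variables.

The activation $f$ is $\Lambda$-Lipschitz and scaled so that $\mathrm E f(G)^2=1$. By the Hermite expansion [17],
$$
\kappa(\rho)=\mathrm E\big[f(G)f(\rho G+\sqrt{1-\rho^2}\,G')\big]
$$
is a power series with nonnegative coefficients. It satisfies $\kappa(1)=1$ and $\chi=\kappa'(1)=\mathrm E f'(G)^2\le\Lambda^2$.

Let $W^\ell,U^\ell$ be independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries. Fix $c>0$ and an input $z^0=x$ with $|x|=1$. We consider two networks:
$$
\text{plain:}\quad z^\ell=z^{\ell-1}+\sqrt{c/L}\;W^\ell f(U^\ell z^{\ell-1}), \tag{3}
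$$
$$
\text{normalized:}\quad z^\ell=z^{\ell-1}+\sqrt c\;W^\ell f(U^\ell \hat z^{\ell-1}). \tag{4}
$$
In (3) we assume that $f$ is positively homogeneous, which covers the identity, ReLU and leaky ReLU. The second moment $q_\ell=\mathrm E|z^\ell|^2$ is $(1+c/L)^\ell$ for (3) and $1+c\ell$ for (4).

A **$b$-bit implementation** is a sequence of memory states $M_0,\dots,M_L$, each with at most $2^{nb}$ possible values, together with an output $y$, such that

- $M_0$ is constant;
- $M_\ell$ is a function of $(M_{\ell-1},W^\ell,U^\ell)$;
- $y$ is a function of $M_L$.

The functions are arbitrary measurable maps and may depend on $x,n,L,\ell$. They may also use shared randomness independent of the weights. By averaging, this randomness can be fixed without increasing the error, so we omit it in impossibility proofs. The optimal **fidelity** is
$$
F_n(b,L)=1-\inf\frac{\mathrm E|y-z^L|^2}{q_L},
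$$
where the infimum is over all $b$-bit implementations.

Fix $\theta>0$ and put $b=\theta\log_4L$. We write $F\to F_*$ if both $\liminf_nF_n$ and $\limsup_nF_n$ tend to $F_*$ as $L\to\infty$. Let $\rho_\theta(t)$ be the solution of (1).

**Theorem 1.** *For the plain network, $F\to\rho_{\min(\theta,1)}(c)$. This limit equals $1$ if and only if $\theta\ge1$.*

For the identity activation and $\theta\le1$, the limit is $e^{-(1-\theta)c}$.

We prove the theorem in Sections 2.2–2.4, treating the normalized network at the same time. The symbol $o(1)$ in the proofs refers to $n\to\infty$ with $b$ and $L$ fixed. For random terms it means convergence in probability. The signals below have norms $|\cdot|$ with all moments bounded in $n$, so these terms also vanish in expectation.

Put $s_\ell=q_\ell-q_{\ell-1}$ and $g_\ell(z)=f(U^\ell\hat z)$. We may replace both networks by
$$
z^\ell=z^{\ell-1}+\sqrt{s_\ell}\,W^\ell g_\ell(z^{\ell-1}). \tag{5}
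$$
To see this, let $v,v'$ be independent of the matrix acting on them. Chebyshev's inequality gives
$$
\begin{gathered}
\langle g_\ell(v),g_\ell(v')\rangle=\kappa(\langle\hat v,\hat v'\rangle)+o(1),\\
\langle W^\ell v,W^\ell v'\rangle=\langle v,v'\rangle+o(1),\qquad \langle W^\ell v,v'\rangle=o(1).
\end{gathered} \tag{6}
$$
Hence (5) satisfies $\langle z^i,z^j\rangle=q_j+o(1)$ for $j\le i$. Network (4) is exactly (5). If $u^\ell$ follows (3), with the same weights as $z^\ell$ in (5), homogeneity gives
$$
\mathrm E|u^\ell-z^\ell|^2\le \mathrm E|u^{\ell-1}-z^{\ell-1}|^2+\frac{c\Lambda^2}{L}\,\mathrm E\big|u^{\ell-1}-\sqrt{q_{\ell-1}}\,\hat z^{\ell-1}\big|^2 .
$$
This is $o(1)$ by induction, so the two fidelities differ by $o(1)$.

### 2.2 Adding residuals in finite memory

We first consider a sum whose terms have bounded variance.

**Lemma 1.** *Let $\Gamma_1,\dots,\Gamma_k$ be independent standard Gaussian vectors in a space of dimension at least $d$. Let $A_t$ be a linear map from this space to $\mathbb R^d$, determined by $\Gamma_1,\dots,\Gamma_{t-1}$ and of operator norm at most $1$. Let $M_0$ be constant, and let $M_t$ be a function of $(M_{t-1},\Gamma_t)$ with at most $2^{db}$ values. Put $S_t=\sum_{r\le t}A_r\Gamma_r$, and define $D$ by $\mathrm E\|\mathrm E[S_k|M_k]\|^2=dk(1-D)$. Then*
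$$
1-D\le\frac{2b\ln2+2}{1+\ln k}, \tag{7}
$$
*and, if $k\ge3$,*
$$
D\,(ek)^{2D}\ge\frac{k+1}{2\cdot4^b}. \tag{8}
$$

*Proof.* Set
$$
m_t=\mathrm E[S_t|M_t],\qquad V_t=\mathrm E\|m_t\|^2,\qquad \bar A_t=\mathrm E[A_t|M_{t-1}].
$$
Fix $i\le k$. For $t\le i$ put $\Delta_t=m_i-m_t$ and $Q_t=\mathrm E\|\Delta_t\|^2$.

The vector $m_i$ is a function of $M_t$ and of Gaussian vectors independent of $(S_t,M_t)$. Therefore $\mathrm E[m_i\cdot S_t]=\mathrm E[m_i\cdot m_t]$. It is also a function of $(M_{t-1},\Gamma_t,\dots,\Gamma_i)$, so $\mathrm E[m_i\cdot A_t\Gamma_t]=\mathrm E[m_i\cdot\bar A_t\Gamma_t]$. Since $\mathrm E[m_{t-1}\cdot\bar A_t\Gamma_t]=0$, we obtain
$$
2\,\mathrm E[\Delta_{t-1}\cdot\bar A_t\Gamma_t]=2\,\mathrm E[m_i\cdot(m_t-m_{t-1})]=Q_{t-1}-Q_t+V_t-V_{t-1}. \tag{9}
$$
Taking $i=t$ and completing the square gives $V_t-V_{t-1}\le\mathrm E\|\bar A_t\Gamma_t\|^2\le d$. The losses
$$
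\lambda_t=1-(V_t-V_{t-1})/d
$$
are thus nonnegative, and $\sum_{t\le k}\lambda_t=kD$. This is the accumulation of distortion of [13].

As in [15], we now examine each input conditionally on the memory state just before it. For each value $\mu$ of $M_i$ of positive probability, we define a law that steers the sum towards the corresponding value $m_i(\mu)$.

Fix $a>0$ and put $\tau_t=i-t+a$. Let $P_t$ be an orthogonal projection of rank $d$, determined by $M_{t-1}$, whose range contains that of $\bar A_t^\top$. Let $N_t^\mu$ be the density of
$$
N\Big(\frac{\bar A_t^\top(m_i(\mu)-m_{t-1})}{\tau_{t-1}},\ I-\frac{P_t}{\tau_{t-1}}\Big)
$$
relative to $N(0,I)$, evaluated at $\Gamma_t$. For each fixed $\mu$ we have $\mathrm E\prod_{t\le i}N_t^\mu=1$. Summing over $\mu$ shows that $\mathrm E\prod_{t\le i}N_t^{M_i}\le2^{db}$. By Jensen's inequality,
$$
\sum_{t\le i}\mathrm E\ln N_t^{M_i}\le db\ln2 .
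$$
The Gaussian density formula gives
$$
2\ln N_t^{M_i}=d\ln\frac{\tau_{t-1}}{\tau_t}+\frac1{\tau_t}\Big(2\Delta_{t-1}\cdot\bar A_t\Gamma_t-\|P_t\Gamma_t\|^2-\frac{\|\bar A_t^\top\Delta_{t-1}\|^2}{\tau_{t-1}}\Big).
$$
Using (9), the bound on the operator norm, and $\tau_{t-1}=\tau_t+1$, we find
$$
2\,\mathrm E\ln N_t^{M_i}\ge d\ln\frac{\tau_{t-1}}{\tau_t}-\frac{d\lambda_t}{\tau_t}+\frac{Q_{t-1}}{\tau_{t-1}}-\frac{Q_t}{\tau_t}.
$$
The sum over $t$ telescopes, with $Q_i=0$ and $Q_0=V_i$. Hence
$$
2b\ln2\ge\ln\frac{i+a}{a}-\sum_{t\le i}\frac{\lambda_t}{i-t+a}+\frac{i-\sum_{t\le i}\lambda_t}{i+a}. \tag{10}
$$

For (7), take $a=1$, drop the nonnegative last term, and average over $i=1,\dots,k$. Since $\ln k!\ge k(\ln k-1)$, this gives $2b\ln2\ge\ln k-1-D(1+\ln k)$, which is (7).

For (8), take $a=i\varepsilon$. Since $\ln(1+\varepsilon)+1/(1+\varepsilon)\ge1$, inequality (10) implies
$$
2b\ln2\ge\ln\frac1\varepsilon+1-\frac{\lambda_i}{i\varepsilon}-\sum_{t<i}\frac{\lambda_t}{i-t}-\frac1i\sum_{t\le i}\lambda_t .
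$$
Average with weights $2i/(k(k+1))$. For $k\ge3$,
$$
\sum_{i=t+1}^k\frac i{i-t}+(k-t+1)\le2(k-t)+1+t(1+\ln k)\le(k+1)(1+\ln k).
$$
Therefore
$$
2b\ln2\ge\ln\frac1\varepsilon+1-\frac{2D}{(k+1)\varepsilon}-2D(1+\ln k).
$$
Letting $\varepsilon\to0$ excludes $D=0$. The choice $\varepsilon=2D/(k+1)$ then gives (8). ∎

### 2.3 Limitation of depth

In a ResNet it is not enough to follow $\mathrm E[z^\ell|M_\ell]$. The memory might determine $z^\ell$ only up to sign, for example, and still say a great deal about later branches. We therefore follow polynomial features of every degree.

Fix an implementation. Let $z,z'$ be conditionally independent copies of $z^\ell$ given $M_\ell$, and call $R_\ell=\langle\hat z,\hat z'\rangle$ their overlap. Such pairs of replicas are a standard device in Bayesian inference. The best output is the conditional mean, so
$$
1-\frac{\mathrm E|y-z^L|^2}{q_L}\le\frac{\mathrm E\big|\mathrm E[z^L|M_L]\big|^2}{q_L}=\mathrm ER_L+o(1). \tag{11}
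$$

Let $\mathcal P$ be the class of polynomials with nonnegative coefficients. For $\varphi\in\mathcal P$, expanding into monomials gives a finite sum
$$
\varphi(\langle\hat z,\hat z'\rangle)=\sum_\nu\varphi_\nu(z)\varphi_\nu(z'). \tag{12}
$$
Thus $\mathrm E\varphi(R_\ell)=\sum_\nu\mathrm E\big(\mathrm E[\varphi_\nu(z^\ell)|M_\ell]\big)^2$. This quantity can only increase if the copies are drawn given more information than $M_\ell$.

**Lemma 2.** *Let $0\le j<i\le L$, and put*
$$
k=i-j,\qquad \eta=1-\frac{q_j}{q_i},\qquad \theta'=\frac{2b\ln2+2}{1+\ln k}\cdot\frac{k\max_{j<t\le i}s_t}{q_i-q_j}.
$$
*For every $\varphi\in\mathcal P$, uniformly over implementations,*
$$
\begin{aligned}
\mathrm E\varphi(R_i)\le{}&\mathrm E\Big[\varphi\big((1-\eta)R_j\big)+\eta\theta'\,\varphi'\big((1-\eta)R_j\big)\kappa(R_j)\Big]\\
&+\tfrac12\varphi''(1)\eta^2+3\Lambda\varphi'(1)\eta^{3/2}+o(1).
\end{aligned}
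$$

*Proof.* Let $W,U$ denote the weights of blocks $j+1,\dots,i$. By (12) we may draw the two copies of $z^i$ given $\mathcal G=\sigma(M_j,U,M_i)$.

The state $M_i$ is a function of $(M_j,U,W)$, and $(U,W)$ is independent of $(M_j,z^j)$. Given $\mathcal G$, the variables $z^j$ and $W$ are therefore independent, and $z^j$ has its conditional law given $M_j$ alone. So the copies can be constructed as follows:

1. Draw copies $z,z'$ of $z^j$ given $M_j$. Their overlap is $R_j$.
2. Conditionally independently of these, draw copies $W,W'$ given $\mathcal G$.
3. Run (5) from $z$ with $(U,W)$ and from $z'$ with $(U,W')$. Call the results $z+X$ and $z'+X'$.

Each of the pairs $(U,W)$ and $(U,W')$ has the original Gaussian law and is independent of $(z,z')$. By (6), $\langle X,z'\rangle$ and $\langle X',z\rangle$ are $o(1)$, while $|X|^2$ and $|X'|^2$ equal $\eta q_i+o(1)$. The new overlap is consequently
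$$
(1-\eta)R_j+\frac{\langle X,X'\rangle}{q_i}+o(1),\qquad \frac{|\langle X,X'\rangle|}{q_i}\le\eta+o(1).
$$
Put $\psi(\rho)=\varphi'((1-\eta)\rho)$, which belongs to $\mathcal P$. Taylor's formula on $[-1,1]$ gives
$$
\mathrm E\varphi(R_i)\le\mathrm E\varphi\big((1-\eta)R_j\big)+\frac{\mathrm E[\psi(R_j)\langle X,X'\rangle]}{q_i}+\tfrac12\varphi''(1)\eta^2+o(1). \tag{13}
$$

Next we freeze the input of the branches. Let $S=\sum_{j<t\le i}\sqrt{s_t}\,W^tg_t(z)$, and define $S'$ in the same way from $(z',W')$. For $j<t\le i$,
$$
\mathrm E|\hat z^{t-1}-\hat z^j|^2=2-2\sqrt{q_j/q_{t-1}}+o(1)\le2\eta+o(1).
$$
The summands of $X-S$ are orthogonal in $L^2$, so $\mathrm E|X-S|^2\le2\Lambda^2\eta^2q_i+o(1)$. Also $\mathrm E|X|^2=\mathrm E|S|^2=\eta q_i$. By the Cauchy–Schwarz inequality,
$$
\mathrm E\big|\langle X,X'\rangle-\langle S,S'\rangle\big|\le3\Lambda\eta^{3/2}q_i+o(1). \tag{14}
$$

Expand $\psi$ as in (12), and set $h_{t,\nu}=\mathrm E[\psi_\nu(z)g_t(z)\,|\,M_j,U]$. Conditional independence gives
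$$
\mathrm E[\psi(R_j)\langle S,S'\rangle]=\sum_\nu\mathrm E\,\Big|\mathrm E\Big[\sum_t\sqrt{s_t}\,W^th_{t,\nu}\,\Big|\,\mathcal G\Big]\Big|^2 .
$$
Given $(M_j,U)$, the vectors $h_{t,\nu}$ are deterministic. As a function of the standard Gaussian matrix $\Gamma_t=\sqrt n\,W^t$, the map $W^th$ has operator norm $|h|$. We can therefore apply (7), with $d=n$ and after rescaling, to each $\nu$ separately:
$$
\mathrm E[\psi(R_j)\langle S,S'\rangle]\le\theta'\eta q_i\sum_\nu\mathrm E\max_t|h_{t,\nu}|^2. \tag{15}
$$

Given $M_j$, the number $|h_{t,\nu}|^2$ is the average of $n$ independent copies of $H_\nu(u)^2$. Here $u\sim N(0,I/n)$ is a row of $U^t$, and $H_\nu(u)=\mathrm E[\psi_\nu(z)f(u\cdot\hat z)|M_j]$ for fixed $u$. The definition of $\kappa$ and the Cauchy–Schwarz inequality give
$$
\mathrm E_uH_\nu^2=\mathrm E[\psi_\nu(z)\psi_\nu(z')\kappa(R_j)|M_j],\qquad 
\mathrm E_uH_\nu^4\le\mathrm E[\psi_\nu(z)^2|M_j]^2\;\mathrm Ef(G)^4 .
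$$
Bound the maximum over $t$ by the common mean plus the sum of the $k$ absolute deviations. Since $\sum_\nu\psi_\nu(z)^2=\psi(1)$, we get
$$
\sum_\nu\mathrm E\max_t|h_{t,\nu}|^2\le\mathrm E[\psi(R_j)\kappa(R_j)]+k\,\psi(1)\sqrt{\mathrm Ef(G)^4/n}. \tag{16}
$$
The last term is $o(1)$, although the number of features grows with $n$. Combining (13)–(16) proves the lemma. ∎

We now iterate the lemma, transporting the test function backwards along (1).

**Proposition 1.** *Let $\theta<1$. Then $\limsup_L\limsup_nF_n\le\rho_\theta(T)$, where $T=c$ for the plain network and $T>0$ is arbitrary for the normalized network.*

*Proof.* Fix an integer $K\ge T$ and put $\delta=T/K$. For $r=0,\dots,K$ define
$$
j_r=\lfloor rL/K\rfloor\quad\text{(plain)},\qquad j_r=\lfloor Le^{-(K-r)\delta}\rfloor\quad\text{(normalized)}.
$$
Each window $(j_r,j_{r+1}]$ has length of order $L$. As $L\to\infty$, its parameter $\eta$ tends to $\eta_0=1-e^{-\delta}$, and the limit points of $\theta'$ lie in $[\theta,\theta e^\delta]$.

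Let $\kappa_p$ be the Taylor polynomial of $\kappa$ of degree $p$. On $[-1,1]$ we have $|\kappa-\kappa_p|\le\epsilon_p$, where $\epsilon_p=1-\kappa_p(1)\to0$. The polynomial
$$
\Psi(\rho)=(1-\eta_0)\rho+\eta_0\theta\kappa_p(\rho)
$$
belongs to $\mathcal P$ and maps $[-1,1]$ into itself. It satisfies $\Psi'(1)\le1+\chi\delta$ and $\Psi''(1)\le p^2\delta$.

Let $\Psi_m\in\mathcal P$ be its $m$-th iterate, with $\Psi_0$ the identity. For $m\le K$ the chain rule gives
$$
\Psi_m'(1)\le e^{\chi T},\qquad \Psi_m''(1)\le Tp^2e^{3\chi T}.
$$
Apply Lemma 2 to $\varphi=\Psi_m$, and compare its right side with the Taylor expansion of $\Psi_m(\Psi(R_{j_r}))$ at $(1-\eta_0)R_{j_r}$. For all large $L$,
$$
\mathrm E\Psi_m(R_{j_{r+1}})\le\mathrm E\Psi_{m+1}(R_{j_r})+e^{\chi T}\epsilon_p\delta+C\delta^{3/2}+o(1),
$$
where $C$ depends only on $p,T,\Lambda$. Chaining the $K$ windows gives
$$
\mathrm ER_L\le\Psi_K(1)+Te^{\chi T}\epsilon_p+CT\delta^{1/2}+o(1).
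$$
The number $\Psi_K(1)$ is the Euler approximation to (1), with $\kappa_p$ in place of $\kappa$, at time $K\eta_0$. Let $K\to\infty$ and then $p\to\infty$. The vector fields are uniformly Lipschitz, so this number tends to $\rho_\theta(T)$. Now use (11). ∎

### 2.4 An optimal implementation

The bound is attained by updating only a fraction $\alpha$ of the units, at high precision, and averaging the activation over the part of the signal that has been dropped.

**Proposition 2.** *Let $0<\alpha\le1$, $\varepsilon=4^{-b/\alpha}$ and $\eta_\ell=s_\ell/q_\ell$. There are numbers $r_\ell\in(0,1]$, with $r_0=1$, such that $\liminf_nF_n\ge r_L$ and*
$$
r_\ell\ge(1-\eta_\ell)r_{\ell-1}+\eta_\ell\,\alpha\kappa(r_{\ell-1})-\varepsilon. \tag{17}
$$

*Proof.* Starting from $p_0=0$, define
$$
r_\ell=\frac{1+p_\ell}{q_\ell},\qquad \tilde p_\ell=p_{\ell-1}+\alpha s_\ell\kappa(r_{\ell-1}),\qquad p_\ell=(1-\varepsilon)\tilde p_\ell .
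$$
By induction $0<\tilde p_\ell\le q_\ell-1$. This gives $r_\ell\in(0,1]$ and (17).

Let $\Pi$ project onto the first $\lfloor\alpha n\rfloor$ coordinates. We use random spherical codes, as in classical source coding [18]. Each block has its own codebook of $\lfloor2^{nb}\rfloor$ independent uniform unit vectors in the range of $\Pi$. A spherical cap of cosine $\rho\in(0,1)$ has measure $(1-\rho^2)^{\alpha n/2+o(n)}$. For $w\neq0$ in this range and independent of the codebook, the codeword nearest to $\hat w$ is therefore
$$
\sqrt{1-\varepsilon}\,\hat w+\sqrt\varepsilon\,w_\perp+o(1). \tag{18}
$$
By rotation invariance, $w_\perp$ is uniform among the unit vectors of the range that are orthogonal to $w$.

Put $f_\ell(a)=\mathrm Ef(a+\sqrt{1-r_{\ell-1}}\,G)$. The implementation keeps an estimate $y^\ell=x+v^\ell$, with $v^0=0$. Block $\ell$ computes
$$
w^\ell=v^{\ell-1}+\sqrt{s_\ell}\,\Pi W^\ell f_\ell\big(U^\ell y^{\ell-1}/\sqrt{q_{\ell-1}}\big).
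$$
It passes on the index of the codeword nearest to $\hat w^\ell$, and $v^\ell$ is $\sqrt{p_\ell}$ times that codeword. We claim that
$$
\langle v^\ell,x\rangle=o(1),\qquad\langle v^\ell,z^\ell\rangle=p_\ell+o(1). \tag{19}
$$
Since $|v^\ell|^2=p_\ell$, this implies that both $|y^\ell|^2$ and $\langle y^\ell,z^\ell\rangle$ equal $q_\ell r_\ell+o(1)$.

Assume (19) for $\ell-1$, and write $r=r_{\ell-1}$. For a row $u$ of $U^\ell$, the pair $(u\cdot y^{\ell-1}/\sqrt{q_{\ell-1}},\ u\cdot\hat z^{\ell-1})$ is conditionally Gaussian. Its covariance tends to that of $(a,\ a+\sqrt{1-r}\,G)$, where $a\sim N(0,r)$ is independent of $G$. Moreover
$$
\mathrm Ef_\ell(a)^2=\mathrm E\big[f_\ell(a)f(a+\sqrt{1-r}\,G)\big]=\kappa(r).
$$
The law of large numbers, applied to the rows of $U^\ell$ and then of $W^\ell$, shows that $|w^\ell|^2$ and $\langle w^\ell,z^\ell\rangle$ tend to $\tilde p_\ell$, and that $\langle w^\ell,x\rangle\to0$. The vector $w_\perp$ in (18) is asymptotically orthogonal to $x$ and $z^\ell$. This proves (19) for $\ell$.

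It follows that $\mathrm E|y^L-z^L|^2=q_L(1-r_L)+o(1)$. ∎

*Proof of Theorem 1.* Take $\alpha<\min(\theta,1)$. Then $L\varepsilon=L^{1-\theta/\alpha}\to0$, and $\eta_\ell=c/(L+c)$. The right side of (17) is increasing in $r_{\ell-1}$, and up to $\varepsilon$ it is an Euler step for (1) with parameter $\alpha$. Hence $\liminf_Lr_L\ge\rho_\alpha(c)$. Letting $\alpha\uparrow\min(\theta,1)$ gives the lower bound.

The upper bound is Proposition 1 if $\theta<1$, and is trivial otherwise because $\rho_1\equiv1$. Finally, for $\theta<1$ we have $\rho_\theta'\le\theta-\rho_\theta$, so $\rho_\theta(c)<1$. ∎

## 3 Normalization

The normalized network has no small weights. Its signal grows like $\sqrt\ell$, however, so the late branches are again small compared with it [8]. The following theorem shows that the limit on depth remains.

For $0<\theta\le1$, let $\rho_*(\theta)$ be the smallest root in $[0,1]$ of
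$$
\rho=\theta\,\kappa(\rho). \tag{20}
$$

**Theorem 2.** *Consider the normalized network with any Lipschitz activation, and put $\theta_c=\max(1,\chi-1)$. If $\theta>\theta_c$, then $F\to1$. If $\theta<\theta_c$, then $F\to\rho_*(\min(\theta,1))<1$.*

**Identity.** Here $\theta_c=1$, and $\rho_*=0$. The fidelity jumps from $1$ to $0$ as the depth passes $4^{(1+o(1))b}$, whereas without normalization it decreases continuously. The same jump occurs at $\theta_c$ whenever $\mathrm Ef(G)=0$, and in particular for every odd activation.

**ReLU.** Here $\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, and again $\theta_c=1$. With half of the required bits, the optimal fidelity is $\rho_*(1/2)\approx0.22$.

The case $\theta_c>1$ also occurs. For example, $f(a)\propto\sin\omega a$ has $\chi=\omega^2\coth\omega^2$.

*Proof.* The function $\theta\kappa(\rho)-\rho$ is convex on $[0,1]$ and nonnegative at $0$. If $\theta<1$ it is negative at $1$. Then $\rho_*(\theta)$ is its only root, and every solution of the differential equation in (1) that starts in $[0,1]$ converges to it.

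If $\theta=1$ and $\chi>1$, the function is negative just below $1$. In that case $\rho_*(1)<1$, and $\kappa(\rho)<\rho$ on $(\rho_*(1),1)$.

The root $\rho_*(\theta)$ is nondecreasing in $\theta$. It is also left-continuous, because a left limit solves (20) and does not exceed the smallest root.

*Above the threshold.* Use Proposition 2 with $\alpha=1$, so that $\varepsilon=L^{-\theta}$. Put $\gamma=\max(\chi-1,0)$. Convexity gives $1-\kappa(r)\le\chi(1-r)$, and $\eta_\ell\le1/\ell$. Thus (17) yields
$$
1-r_\ell\le(1+\gamma/\ell)(1-r_{\ell-1})+\varepsilon .
$$
Therefore
$$
1-r_L\le L^{-\theta}\sum_{\ell=1}^L(L/\ell)^\gamma=O\big(L^{\theta_c-\theta}\ln L\big),
$$
which tends to zero for $\theta>\theta_c$.

*Lower bound below the threshold.* Take $\alpha<\min(\theta,1)$, so that $L\varepsilon\to0$. On the blocks $Le^{-T}<\ell\le L$, the steps $\eta_\ell$ tend to zero uniformly and their sum tends to $T$. By (17), $\liminf_Lr_L$ is at least the value at time $T$ of the solution of $\rho'=\alpha\kappa(\rho)-\rho$ with $\rho(0)=0$. Let $T\to\infty$, and then $\alpha\uparrow\min(\theta,1)$.

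*Upper bound for $\theta<1$.* Let $T\to\infty$ in Proposition 1.

*Upper bound for $1\le\theta<\chi-1$.* In this range the error made in the first block is already decisive. Give the decoder $M_1$ and all weights of blocks $2,\dots,L$. As in (11), the fidelity is at most the expected final overlap, up to $o(1)$, of two copies $z,z'$ of $z^1$ that are drawn given $M_1$ and then passed through the same blocks. By (6), block $\ell$ acts on their overlap, up to $o(1)$, by the map
$$
\Phi_\ell(\rho)=(1-\eta_\ell)\rho+\eta_\ell\kappa(\rho). \tag{21}
$$

We first show that the copies are separated. Given $g=g_1(x)$, the vector $z^1$ has law $N(x,c|g|^2I)$. A ball of radius $\zeta$ for $|\cdot|$ has volume at most $(2\pi e\zeta^2)^{n/2}$. For every $v$,
$$
\Pr\big(|z^1-v|\le\zeta,\ |g|\ge\tfrac12\big)\le(4e\zeta^2/c)^{n/2}.
$$
Conditioning on $M_1=\mu$ multiplies this bound by at most $1/\Pr(M_1=\mu)$. Averaging over $\mu$ and $z$ gives, for either sign,
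$$
\Pr(|z'\pm z|\le\zeta)\le2^{nb}(4e\zeta^2/c)^{n/2}+\Pr(|g|<\tfrac12).
$$
For $\zeta^2=c\,4^{-b}/(8e)$ the right side is $o(1)$. Since $|z|^2$ and $|z'|^2$ tend to $q_1$, we have, with probability tending to one,
$$
|\langle\hat z,\hat z'\rangle|\le t_1:=1-\frac{c}{32e(1+c)}\,L^{-\theta}.
$$
The maps $\Phi_\ell$ are increasing on $[0,1]$, and $|\Phi_\ell(\rho)|\le\Phi_\ell(|\rho|)$. Hence $\limsup_nF_n\le t_L$, where $t_\ell=\Phi_\ell(t_{\ell-1})$.

Choose $\chi'$ with $\theta+1<\chi'<\chi$. Choose $\delta_0>0$ such that $1-\kappa(\rho)\ge\chi'(1-\rho)$ on $[1-\delta_0,1]$. While $t_{\ell-1}$ lies in this interval,
$$
1-t_\ell\ge\big(1+(\chi'-1)\eta_\ell\big)(1-t_{\ell-1}).
$$
Since $\eta_\ell=1/\ell+O(\ell^{-2})$, the sequence leaves the interval after $O(L^{\theta/(\chi'-1)})$ blocks. This exponent is less than $1$, so the sum of the remaining $\eta_\ell$ tends to infinity with $L$.

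Fix a small $\delta>0$. On $[\rho_*(1)+\delta,\,1-\delta_0]$, each block decreases $t_\ell$ by at least a constant times $\eta_\ell$. The sequence therefore falls below $\rho_*(1)+\delta$, and it stays there because the maps are increasing. Thus $\limsup_Lt_L\le\rho_*(1)$. ∎

Linearizing (21) at $\rho=1$ shows that a small squared perturbation at block $\ell$ is amplified by a factor of order $(L/\ell)^\chi$. This identifies $\chi$ as the exponent of gradient growth. By Theorem 2, that growth raises the leading number of bits exactly when $\chi>2$.

## 4 Finite Networks

Lemma 1 also gives bounds without taking any limit. For $k\ge3$, let $D_0(b,k)$ be the smallest $D\ge0$ satisfying both (7) and (8). If $A_tA_t^\top=I$ for all $t$, then $\mathrm E\|S_k\|^2=dk$. Every estimate of $S_k$ from $M_k$ then has mean squared error at least $dk\,D_0(b,k)$.

**Theorem 3.** *The following hold for every width $n$ and every $b$-bit implementation.*

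*(a) For the normalized network (4) with $L\ge3$,*
$$
\Big(\frac{\mathrm E|y-z^L|^2}{cL}\Big)^{1/2}\ge\sqrt{D_0(b,L)}-\sqrt{\mathrm Ef(G)^4/n}.
$$

*(b) Let $z^\ell=z^{\ell-1}+\sqrt{c/L}\,W^\ell f(z^{\ell-1})$, with $f(a)=a$ or $f(a)=\max(0,a)$, and $|x|=1$. For $3\le k\le L$,*
$$
\big(\mathrm E|y-z^L|^2\big)^{1/2}\ge\sqrt{ck/L}\,\Big(|f(x)|\sqrt{D_0(b,k)}-\sqrt{ce^ck/L}\Big).
$$

*Proof.* (a) Write $g_t=g_t(z^{t-1})$. Condition on all the $U^t$, and apply Lemma 1 to $\sum_tW^t\hat g_t$. This sum differs from $(z^L-x)/\sqrt c$ in mean square by
$$
\sum_t\mathrm E(|g_t|-1)^2\le\sum_t\mathrm E(|g_t|^2-1)^2\le L\,\mathrm Ef(G)^4/n .
$$
The triangle inequality gives the claim.

(b) Put $j=L-k$ and $S=\sqrt{c/L}\sum_{t>j}W^tf(z^j)$. Applying Lemma 1 conditionally on the first $j$ blocks gives
$$
\mathrm E|y-z^j-S|^2\ge\frac{ck}L\,D_0(b,k)\,\mathrm E|f(z^j)|^2 .
$$
Since $f^2$ is convex and $\mathrm Ez^j=x$, we have $\mathrm E|f(z^j)|^2\ge|f(x)|^2$.

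Next, $\mathrm E|z^t|^2\le e^c$, so $\mathrm E|z^t-z^j|^2\le ce^ck/L$ for $t\ge j$. As $f$ is $1$-Lipschitz, it follows that $\mathrm E|z^L-z^j-S|^2\le e^c(ck/L)^2$. The triangle inequality again finishes the proof. ∎

For example, (8) gives $D_0(4,100)>0.08$. In a sufficiently wide normalized network with 100 blocks, every 4-bit implementation therefore loses more than 8% of the variance added by the branches. A single optimal 4-bit quantization of a long Gaussian vector loses about 0.4%.

With the identity activation, the network in (b) is exactly the linear model of [2]. Suppose that $\theta<1$ and that $|f(x)|$ is bounded below. Taking $k$ to be a small fixed multiple of $L$ shows that the error stays bounded away from zero as $L\to\infty$, uniformly in the width.

Conversely, suppose that $x$ is representable and that each block output is rounded stochastically [19], with relative error at most $u$ and no overflow or underflow. The roundings are conditionally unbiased, so the mean squared errors satisfy
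$$
E_\ell\le(1+c/L)E_{\ell-1}+u^2(1+u^2)^{\ell-1}(1+c/L)^\ell .
$$
Hence $E_L\le e^c\big((1+u^2)^L-1\big)$. A significand of $\frac12\log_2L+O(1)$ bits thus gives any fixed accuracy.

## 5 Discussion

For the random networks studied here, the limit on depth anticipated in [2] holds in every number format. To leading order, multiplying the depth by four costs at least one more bit per unit, with or without normalization. Beyond the limit, the best fidelity of a wide network is given by (1) or (20).

These results concern reproducing the forward pass at initialization, when each block sees only its own weights. They do not say that a network trained in low precision must perform badly. They also do not cover the block of [2] whose branch ends in a ReLU, since that branch has nonzero mean.

Three questions remain open: the exact curves when width and depth grow together, the behavior of the normalized network in the critical window around $\theta_c$, and the exact curve for batch normalization. For the last of these, the Appendix gives a lower bound on the error.

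## Appendix

Here we treat batch normalization with actual batch statistics, using the block from the appendix of [2]. For a batch of size $B\ge2$, let
$$
Z^\ell=Z^{\ell-1}+\sqrt c\,W^\ell f\big(\mathrm{BN}(Z^{\ell-1})\big)\in\mathbb R^{n\times B},
$$
where $f$ is the identity or ReLU. The map $\mathrm{BN}$ gives each row mean $0$ and variance $1$, and sends constant rows to zero.

The input $Z^0$ has i.i.d. standard Gaussian entries, is independent of the weights, and is known to every block. An implementation passes $nBb$ bits between blocks and outputs a matrix $Y$. Let the columns of $O\in\mathbb R^{B\times(B-1)}$ be an orthonormal basis of the vectors with zero sum.

**Proposition 3.** *For fixed $B$, $b$ and $L\ge3$, every sequence of implementations satisfies*
$$
\liminf_{n\to\infty}\frac{\mathrm E\|(Y-Z^L)O\|^2}{\mathrm E\|(Z^L-Z^0)O\|^2}\ge D_0\Big(\frac{bB}{B-1},\,L\Big).
$$

In particular, vanishing error at large depth requires $b\ge(1-1/B-o(1))\log_4L$.

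*Proof.* Let $\omega$ be uniform on the sphere of radius $\sqrt B$ in the zero-sum subspace, and put $\Sigma=\mathrm E[f(\omega)f(\omega)^\top]$. Permutation symmetry gives $O^\top\Sigma O=\sigma^2I$. Here $\sigma>0$, because the entries of $f(\omega)$ are never all equal.

We claim that the empirical law of the rows of $Z^\ell$ converges in probability to $N(0,I+c\ell\Sigma)$. This holds for $\ell=0$. Assume it for $\ell-1$, and write $H_\ell=f(\mathrm{BN}(Z^{\ell-1}))$.

The limiting law is isotropic and nondegenerate on the zero-sum subspace. The map $f\circ\mathrm{BN}$ is bounded and almost everywhere continuous, so $H_\ell^\top H_\ell/n\to\Sigma$. Given the past, the rows of the next increment are i.i.d. with law $N(0,cH_\ell^\top H_\ell/n)$. The law of large numbers proves the claim for $\ell$.

It follows that the singular values of $C_\ell=H_\ell O/(\sigma\sqrt n)$ are bounded and tend to $1$ in probability. For $n\ge B$, let $\tilde C_\ell$ be a polar factor of $C_\ell$ with orthonormal columns. Then $\mathrm E\|C_\ell-\tilde C_\ell\|^2\to0$. With $\Gamma_\ell=\sqrt n\,W^\ell$, we have
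$$
(Z^L-Z^0)O=\sigma\sqrt c\sum_\ell\Gamma_\ell C_\ell,\qquad \mathrm E\Big\|\sum_\ell\Gamma_\ell(C_\ell-\tilde C_\ell)\Big\|^2=o(n).
$$
Condition on $Z^0$, and apply Lemma 1 with $d=n(B-1)$ and $A_\ell\Gamma=\Gamma\tilde C_\ell$. These maps satisfy $A_\ell A_\ell^\top=I$, and the memory has $bB/(B-1)$ bits per dimension. The triangle inequality completes the proof. ∎
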